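# *CoDeR*: A Two-Thirds Law for Covering Hidden Subtopics from Exact Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

*Diversified ranking* seeks a short list that covers many subtopics of an information need. Generic methods never see the subtopics, only a relevance for each example and a similarity for each pair. We determine how much coverage this input can guarantee when it consists of the exact sizes and overlaps of hidden sets of subtopics, each subtopic having weight at least one. Let $N$ be the best coverage of $k$ examples. We give a polynomial-time randomized ranking whose top-$k$ list has expected coverage $\Omega(\max\{N/k,\min\{N,\sqrt{kN}\}\})$, for all $k$ at once. This is always $\Omega(N^{2/3})$, a bound that we also attain deterministically. The randomized guarantee is optimal up to a constant factor for every $k$ and $N$, even with unlimited computation. Moreover, for any fixed $t$ and $\varepsilon>0$, knowing the overlaps among all groups of up to $t$ examples improves it by at most a factor $O(N^\varepsilon)$. Thus the best worst-case exponent is $0$ from relevance alone, and $2/3$ at every fixed order from two on.

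## 1 Introduction

A diversified list is valued for what it covers. A search result should touch the different meanings of a query, and a team should hold the skills that a task needs. Often these *subtopics* are unknown to the ranking method. GenDeR, by He, Tong, Mei and Szymanski [1], is therefore *generic*: it takes only a relevance vector and a similarity matrix. Consider its experiment on actors. The similarity of two actors is the number of movies they share, and one measure of success is the number of movies that the list covers. The algorithm sees pairwise overlaps and is judged on a union.

The existing theory says little about this gap. The $(1-1/e)$ guarantee of [1] concerns its own quadratic objective. The $(1-1/e)$ guarantee for coverage [2] needs the coverage of long lists as input. With pairs alone and no curvature assumption, the known guarantees are of order $N/k$, where $N$ is the best coverage of $k$ examples [3, 4]. Adding a folklore rank argument gives $\sqrt N$ (Section 4).

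In this paper, we ask how much true coverage a generic method can guarantee, and whether similarities among triples or larger groups would help. We assume exact overlaps and subtopic weights of at least one. The answer is given by

$$\Phi(k,N)=\max\Big\{\frac Nk,\ \min\{N,\sqrt{kN}\}\Big\}\ \ge\ N^{2/3}.$$

First, we propose CoDeR (*Co*verage by *De*sign *R*anking), which samples from a regularized D-optimal design on the similarity matrix. Each prefix has expected coverage at least $\Phi/16$, and a deterministic variant achieves $\Omega(N^{2/3})$. Second, we prove that no pairwise method can guarantee more than $O(\Phi)$. Third, we prove that overlaps of any fixed order cannot guarantee more than $O(N^\varepsilon\Phi)$. So pairwise similarity is worth a polynomial factor, and in the worst case no further fixed order is.

Section 2 sets up the problem and proves its hardness. Section 3 gives the algorithms, and Section 4 compares them with simpler methods. Section 5 discusses earlier work, and Section 6 concludes.

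## 2 The Problem Formulation

We begin with the notation and the objective. We then bound what any algorithm can achieve, first from pairs and then from larger groups.

### 2.1 Notation

There are $n\ge2$ examples, indexed by $[n]=\{1,\dots,n\}$, and a finite set $\mathcal E$ of subtopics. Subtopic $e$ has weight $\mu_e\ge1$, and $\mu(\mathcal U)=\sum_{e\in\mathcal U}\mu_e$. Example $i$ covers a nonempty set $\mathcal A_i\subseteq\mathcal E$. The subtopics, weights and sets are all hidden.

An *order-$t$ algorithm* receives only the overlaps $\mu(\bigcap_{i\in\mathcal I}\mathcal A_i)$ for $1\le|\mathcal I|\le t$. For $t=2$ these are the relevance vector $\boldsymbol r$ and the similarity matrix $\boldsymbol S$:

$$r_i=\mu(\mathcal A_i),\qquad S_{i,j}=\mu(\mathcal A_i\cap\mathcal A_j).$$

We write $[\,\cdot\,]$ around a condition for its indicator. Running times count real arithmetic operations.

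### 2.2 Objective Function

For a budget $k\le n$, the goal is to approach

$$N_k=\max_{|\mathcal T|=k}f(\mathcal T),\qquad f(\mathcal T)=\mu\Big(\bigcup_{i\in\mathcal T}\mathcal A_i\Big).\tag{1}$$

For a ranking, $\mathcal T_k$ denotes its first $k$ examples. If $K\le k$, then

$$N_K\ge (K/k)\,N_k.\tag{2}$$

To see this, divide the weight covered by an optimal set among its $k$ examples and keep the $K$ largest shares.

Since $(N/k)(\sqrt{kN})^2=N^2$, we have $\Phi(k,N)\ge N^{2/3}$ for $N\ge1$, with equality at $N=k^3$. Also, if $s=\max_i r_i$, then $N_k\le ks$ gives $\Phi(k,N_k)\ge N_k/\sqrt s$.

### 2.3 The Hardness of Equation (1)

The next theorem is information-theoretic. The algorithm may know $k$ and $N$ and may take unlimited time.

**Theorem 2.1. Hardness.** *For all integers $k,N\ge1$ and every randomized order-$t$ algorithm, there is a unit-weight instance with $N_k\ge N$ on which the $k$ selected examples have expected coverage at most*

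> *(H1) $C\,\Phi(k,N)$, for an absolute constant $C$, if $t=2$;*
>
> *(H2) $C_{t,\varepsilon}\,N^{\varepsilon}\,\Phi(k,N)$, for any $t\ge2$ and $\varepsilon>0$.*

If $N<k$, then $\Phi=N$, and $N$ disjoint singletons with enough duplicates give the instance. For $N\ge k$ we hide one valuable group of examples among many look-alikes.

A *$(\kappa,P,C)$-trap of order $t$* is a family of $\kappa$ unit-weight instances, called *worlds*, on the examples $(g,i)\in[\kappa]^2$. All worlds have the same overlaps up to order $t$. In world $\gamma$, each *special* example $(\gamma,i)$ has $P$ private subtopics, which no other example covers. There are at most $CP$ other subtopics.

**Lemma 2.2. From Traps to Hardness.** *Let $\alpha\ge2$. Suppose that for every $\kappa$ there is a $(\kappa,P,C)$-trap of order $t$ with $1\le P\le C\kappa^\alpha$. Then for $N\ge k$ and every randomized order-$t$ algorithm, some unit-weight instance has $N_k\ge N$ and expected coverage $O_C(\max\{N/k,\ N(k/N)^{1/\alpha}\})$.*

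*Proof.* Let $s=\lceil N/k\rceil\le2N/k$ and $\kappa=\min\{k,\lfloor s^{1/\alpha}\rfloor\}$, so that the trap has $P\le Cs$. Replace every subtopic by $\lceil s/P\rceil$ copies. This gives a $(\kappa,P',C)$-trap with $s\le P'\le(C+1)s$.

Take $\lceil k/\kappa\rceil\le2k/\kappa$ disjoint copies of this trap, each in a uniformly random world. There are at least $k$ special examples, so $N_k\ge kP'\ge N$. The input does not depend on the worlds, so each selected example is special with probability $1/\kappa$. The expected coverage is thus at most

$$\frac{2k}{\kappa}\,CP'+\frac k\kappa P'=O_C(N/\kappa).$$

Some choice of worlds is no better than this average. Finally, $\kappa\ge\min\{k,\frac12(N/k)^{1/\alpha}\}$. $\square$

The following lemma gives $\alpha=2$, and hence (H1).

**Lemma 2.3. Pairwise Traps.** *For every $\kappa$ there is a $(\kappa,P,10)$-trap of order $2$ with $P\le6\kappa^2$.*

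*Proof.* Let $Q=2^D$ satisfy $6\kappa^2<Q\le12\kappa^2$. Choose distinct nonzero vectors $u_1,\dots,u_\kappa\in\mathbb F_2^D$. Then choose vectors $v_{g,i}$ one at a time, so that all of $u_g$, $v_{g,i}$, $u_g+v_{g,i}$ are nonzero and distinct. At most $6\kappa^2$ vectors are forbidden at each step, so this is possible.

The non-private subtopics are five copies of $\mathbb F_2^D$. In world $\gamma$:

- An example $(g,i)$ with $g\ne\gamma$ covers $\{\theta:u_g\cdot\theta=v_{g,i}\cdot\theta=0\}$ in each of the first four copies, and $\{\theta:u_g\cdot\theta=0\}$ in the fifth.
- A special example covers the whole fifth copy and $P=Q/2$ private subtopics.

The planes spanned by $u_g,v_{g,i}$ meet in a line within a group, and trivially across groups. Hence the overlaps are as follows.

| | No special example | Some special example |
|---|---|---|
| One example | $4\cdot Q/4+Q/2$ | $Q+Q/2$ |
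| Two, in the same group | $4\cdot Q/8+Q/2$ | $Q$ |
| Two, in different groups | $4\cdot Q/16+Q/4$ | $Q/2$ |

The two columns agree, and there are $5Q=10P$ non-private subtopics. $\square$

### 2.4 The Hardness with Higher-Order Similarity

We now build traps of any fixed order with $\alpha=2+\varepsilon$. The main ingredient is a short random fingerprint that tests, exactly on average, whether $t$ examples are all equal. Behrend's sphere construction [5] gives such a test for *ordered* tuples. An overlap, however, ignores order and repetition. The next lemma removes the dependence on both, at the cost of a bounded number of coordinates.

Call $\xi\in\mathbb Z^\ell$ *convex* if its entries sum to zero, one entry is negative, and all others are positive. Its *height* is the absolute value of the negative entry. For a modulus $q$ and $u\in\mathbb Z_q^\ell$, let $\chi_\xi(u)=\exp(2\pi\sqrt{-1}\,\xi\cdot u/q)$.

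**Lemma 2.4. A Test on Sets.** *For all $t,q\ge2$ there is an integer $J$ such that, for every $B\ge1$, some complex function $F$ on $t\times B$ matrices over $\mathbb Z_q$ has these properties:*

> *(F1) $F(v)$ depends only on the set of rows of $v$, and equals $1$ if all rows are equal.*
>
> *(F2) $F$ is a linear combination of products $\prod_{b=1}^B\varphi_b(v^b)$ over the columns $v^b$ of $v$. In each product, all but at most $J$ of the $\varphi_b$ are characters $\chi_\xi$ with $\xi$ convex of height at most $t^{t+1}$.*

*Proof.* We correct one product of characters in $t-1$ stages. The point is that $J$ must not depend on $B$.

*Polynomials.* Let $V_\ell$ be the space of complex functions on $\mathbb Z_q^\ell$, with the point indicators $X_u$ as a basis. Let $R_\ell=\mathbb C[X_u:u\in\mathbb Z_q^\ell]$ be the polynomial ring whose linear forms are $V_\ell$. Products in $R_\ell$ are formal. A form of degree $B$ defines a function on $\ell\times B$ matrices, by linear extension of

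$$(\varphi_1\cdots\varphi_B)[v]=\frac1{B!}\sum_{\sigma}\prod_{b=1}^B\varphi_{\sigma(b)}(v^b),$$

where $\sigma$ runs over the permutations of $[B]$. The monomial $X_{u^1}\cdots X_{u^B}$ is nonzero at $v$ exactly when the columns of $v$ are $u^1,\dots,u^B$ in some order.

Call a monomial $X_{u^1}\cdots X_{u^c}$ *separating* if the matrix with these columns has $\ell$ distinct rows. Separating monomials span a homogeneous ideal $I_\ell$. A form of degree $B$ lies in $I_\ell$ exactly when it vanishes on all $\ell\times B$ matrices with a repeated row.

For a subspace $\Lambda\subseteq V_\ell$, extend a basis of $\Lambda$ to one of $V_\ell$. The *$\Lambda$-defect* of a polynomial is its degree in the added basis elements. Equivalently, it is the least $j$ for which the polynomial is a combination of products of linear forms, each product having at most $j$ factors outside $\Lambda$.

*Repeating rows.* Let $\pi:[t]\to[\ell]$ be onto, with $\ell\ge2$. For a matrix or column $w$ with $\ell$ rows, let $w\circ\pi$ have row $\pi(i)$ of $w$ as its $i$th row. Define $\rho_\pi:V_t\to V_\ell$ by $(\rho_\pi\varphi)(u)=\varphi(u\circ\pi)$. This map is onto. It extends to a ring homomorphism satisfying $(\rho_\pi G)[w]=G[w\circ\pi]$.

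For $1\le h\le t$, let $\Lambda_h^\ell\subseteq V_\ell$ be spanned by the $\chi_\xi$ with $\xi$ convex, of height at most $ht^t$, and with all positive entries at least $t^{t-h}$. For $h<t$ we have

$$\Lambda_h^t\subseteq\Lambda_{h+1}^t,\qquad \rho_\pi\Lambda_h^t\subseteq\Lambda_h^\ell\subseteq\rho_\pi\Lambda_{h+1}^t.\tag{3}$$

The first inclusion is immediate. The second holds because $\rho_\pi$ sums $\xi$ over each fiber of $\pi$, which preserves convexity and does not raise the height. For the third, spread each entry over its fiber, giving $t^{t-h-1}$ to all positions but one and the remainder to the last. Positive entries stay at least $t^{t-h-1}$, and the height grows by at most $t^t$.

*Induction.* For $h=1,\dots,t$ we construct a form $F_h\in R_t$ of degree $B$ with two properties. It satisfies (F1) on the matrices with at most $h$ distinct rows, and its $\Lambda_h^t$-defect is at most a number $J_h$ independent of $B$. Then $F=F_t[\cdot]$ proves the lemma.

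Start with $F_1=\chi_\xi^B$, where $\xi=t^{t-1}(1-t,1,\dots,1)$, and $J_1=0$.

Given $F_h$ with $h<t$, put $\ell=h+1$. Let $\bar F$ be the average of $\rho_\pi F_h$ over all surjections $\pi:[t]\to[\ell]$. Then $\bar F[w]$ is unchanged by permuting the rows of $w$. Put $E_\pi=\bar F-\rho_\pi F_h$. If $w$ has a repeated row, all the matrices $w\circ\pi$ have the same set of at most $h$ rows, so $E_\pi[w]=0$. Hence $E_\pi\in I_\ell$. By (3), its $\Lambda_h^\ell$-defect is at most $J_h$.

In a basis adapted to $\Lambda_h^\ell$, order the monomials by defect and break ties lexicographically. The ideal $I_\ell$ has a finite homogeneous Gröbner basis $\{G_a\}$ for this order [6, Ch. 2]. Its maximum degree $\Delta$ depends only on $t,q,h$. The division algorithm gives

$$E_\pi=\sum_a G_aH_a,$$

where each nonzero term is homogeneous of degree $B$ and has leading monomial at most that of $E_\pi$. Thus each $H_a$ has defect at most $J_h$.

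We lift this expression to $R_t$. Write $G_a$ as a combination of separating monomials, and obtain $\hat G_a$ by replacing each $X_u$ with $X_{u\circ\pi}$. By (3), the map $\rho_\pi:V_t\to V_\ell$ has a linear right inverse sending $\Lambda_h^\ell$ into $\Lambda_{h+1}^t$. Obtain $\hat H_a$ by applying it to every variable of $H_a$. The form $\hat E_\pi=\sum_a\hat G_a\hat H_a$ has three properties:

1. $\rho_\pi\hat E_\pi=E_\pi$.
2. Its $\Lambda_{h+1}^t$-defect is at most $J_{h+1}:=J_h+\Delta$.
3. If $\hat E_\pi[v]\ne0$, then rows $i,i'$ of $v$ differ whenever $\pi(i)\ne\pi(i')$.

Property 3 holds because every monomial of $\hat E_\pi$ in the variables $X_u$ is divisible by a lifted separating monomial.

For each partition of $[t]$ into $\ell$ classes, pick one $\pi$ with these fibers. Set $F_{h+1}=F_h+\sum_\pi\hat E_\pi$, summing over the chosen maps. If $v$ has at most $h$ distinct rows, all the corrections vanish by property 3. If $v$ has exactly $\ell$ distinct rows, then $v=w\circ\pi$ for exactly one chosen $\pi$, and the other corrections vanish. In that case

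$$F_{h+1}[v]=(\rho_\pi F_h)[w]+E_\pi[w]=\bar F[w],$$

which depends only on the set of rows. $\square$

Next we turn the test into a signed set system with few points.

**Lemma 2.5. Small Signed Systems.** *For $t\ge2$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every $\kappa$ there are a finite set $\Omega$, subsets $\mathcal Z_1,\dots,\mathcal Z_\kappa$, signs $\nu:\Omega\to\{\pm1\}$ and an integer $p\ge1$ such that $|\Omega|\le Cp$, $p\le C\kappa^{1+\varepsilon}$, and*

$$\nu(\mathcal Z_{\mathcal I})=p\,[\,|\mathcal I|=1\,]\qquad(1\le|\mathcal I|\le t).\tag{4}$$

*Here $\mathcal Z_{\mathcal I}=\bigcap_{i\in\mathcal I}\mathcal Z_i$, and $\nu$ of a set is the sum of its signs.*

*Proof.* Choose $\delta\in(0,1/2)$ with $(1+\delta)/(1-2\delta)\le1+\varepsilon$. Choose $m\ge2$ with $q:=t^{t+1}m\le m^{1+\delta}$. Take $J$ from Lemma 2.4, then $B\ge1$ with $J\le\delta B$, and then $F$. None of these depends on $\kappa$.

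*Codewords.* For each $D$, some set $\mathcal K\subseteq[m]^D$ of at least $m^D/(Dm^2)$ vectors has constant Euclidean norm. Greedily choose words in $\mathcal K^B$ that pairwise differ in more than $J$ positions. Each choice excludes at most $2^B|\mathcal K|^J$ words. So for all $D$ beyond some constant $D_0$, we obtain at least $m^{(1-2\delta)DB}$ words. Take the least $D\ge D_0$ for which this quantity is at least $\kappa$. Then $q^{DB}=O(\kappa^{1+\varepsilon})$. Fix $\kappa$ of the words, $c_i=(c_i^1,\dots,c_i^B)$.

*Fingerprints.* For uniform $\theta=(\theta^1,\dots,\theta^B)\in(\mathbb Z_q^D)^B$, put $h_\theta(i)=(\theta^b\cdot c_i^b)_{b}\in\mathbb Z_q^B$. By (F1), we may view $F$ as a function on the nonempty subsets of $\mathbb Z_q^B$ of size at most $t$. We claim that

$$\mathbb E_\theta\,F(h_\theta(\mathcal I))=[\,|\mathcal I|=1\,]\qquad(1\le|\mathcal I|\le t).\tag{5}$$

For $|\mathcal I|=1$ this is (F1). Otherwise, list $\mathcal I$ as $i_1,\dots,i_t$ with repetitions, and consider one product in (F2). Its factors are independent. Two of the words differ in more than $J$ positions. Hence in some position $b$ the factor is a convex character $\chi_\xi$ and the vectors $c^b_{i_1},\dots,c^b_{i_t}$ are not all equal.

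A point of a sphere is not a convex combination, with positive weights, of points of that sphere unless they all equal it. So $\sum_a\xi_ac^b_{i_a}\neq0$. The coordinates of this vector have absolute value at most $t^{t+1}(m-1)<q$, so it is also nonzero modulo $q$. The factor therefore has mean zero, which proves (5).

*Points.* The equations (5) have rational coefficients. After composing $F$ with a $\mathbb Q$-linear map to $\mathbb Q$ that fixes $1$, we may assume that $F$ is rational. Let $R$ be a positive common denominator of its values. By downward induction on size, define integers $\lambda(\mathcal Y)$ on the same subsets of $\mathbb Z_q^B$ so that

$$\sum_{\mathcal Y\supseteq\mathcal X}\lambda(\mathcal Y)=R\,F(\mathcal X)\quad\text{for all such }\mathcal X.$$

Let $\Omega$ contain $|\lambda(\mathcal Y)|$ copies of each pair $(\theta,\mathcal Y)$, with the sign of $\lambda(\mathcal Y)$. Put such a point in $\mathcal Z_i$ when $h_\theta(i)\in\mathcal Y$. Then (5) gives (4) with $p=Rq^{DB}$. Also $|\Omega|=q^{DB}\sum|\lambda(\mathcal Y)|$. Both $R$ and $\lambda$ are independent of $\kappa$. $\square$

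*Proof of (H2).* Apply Lemma 2.5 with order $t+1$ and $\varepsilon/2$. In world $\gamma$, take

$$1-[\,\omega\in\mathcal Z_\gamma\,]\,\nu(\omega)\nu(\omega')\ \in\{0,1,2\}$$

copies of each pair $(\omega,\omega')\in\Omega^2$ as subtopics. Example $(g,i)$ covers those with $\omega\in\mathcal Z_g$ and $\omega'\in\mathcal Z_i$. In addition, give each example $(\gamma,i)$ its $P=p^2$ private subtopics.

Consider a nonempty set of at most $t$ examples, whose first coordinates form $\mathcal G$ and whose second coordinates form $\mathcal H$. The number of non-private subtopics common to them is

$$|\mathcal Z_{\mathcal G}|\,|\mathcal Z_{\mathcal H}|-\nu(\mathcal Z_{\mathcal G\cup\{\gamma\}})\,\nu(\mathcal Z_{\mathcal H}).$$

By (4), the subtracted term is $p^2$ for a single special example and zero in all other cases. The private subtopics restore exactly this amount. So the overlap is $|\mathcal Z_{\mathcal G}||\mathcal Z_{\mathcal H}|$ in every world.

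There are at most $2|\Omega|^2=O(P)$ non-private subtopics, and $P=O(\kappa^{2+\varepsilon})$. Lemma 2.2 with $\alpha=2+\varepsilon$ now applies. It gives (H2), since $N(k/N)^{1/(2+\varepsilon)}\le N^\varepsilon\sqrt{kN}$. $\square$

## 3 The Ranking Algorithm

We now match Theorem 2.1 using pairs only.

### 3.1 Algorithm Description

CoDeR spreads a budget over the examples as a non-negative vector $\boldsymbol x$. It scores example $i$ by

$$\sigma_i(\boldsymbol x)=\big(\boldsymbol S(\boldsymbol I+\operatorname{diag}(\boldsymbol x)\boldsymbol S)^{-1}\big)_{i,i}.$$

This is the $i$th partial derivative of $\log\det(\boldsymbol I+\operatorname{diag}(\boldsymbol x)\boldsymbol S)$. It is large when the current mixture represents example $i$ poorly. The subroutine Design moves the budget toward such examples. It is a regularized form of the iteration of Cohen, Cousins, Lee and Yang [7]. The ranking is then sampled from designs with doubling budgets.

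---

**Algorithm 1** CoDeR

**Input:** The similarity matrix $\boldsymbol S$, with diagonal $\boldsymbol r$.
**Output:** A ranking of all $n$ examples.

1. Start the list with an example of maximum relevance.
2. For $K=1,2,4,\dots$ with $K\le n$: compute $\boldsymbol x=\mathrm{Design}(K)$, draw $K$ independent samples from $\boldsymbol x/K$, and append those not yet listed.
3. Append the remaining examples.

**Design**$(\beta)$:

1. Set $L=\lceil\log_2n\rceil$ and $x^1_i=\beta/n$ for all $i$.
2. For $\ell=1,\dots,L$: set $x_i^{\ell+1}=\beta\,x_i^\ell\sigma_i(\boldsymbol x^\ell)\big/\sum_jx_j^\ell\sigma_j(\boldsymbol x^\ell)$ for all $i$.
3. Return the average of $\boldsymbol x^1,\dots,\boldsymbol x^L$.

---

### 3.2 Algorithm Analysis

The analysis uses the hidden vectors $\boldsymbol b_i\in\mathbb R^{\mathcal E}$ with entries $\sqrt{\mu_e}\,[e\in\mathcal A_i]$. Their Gram matrix is $\boldsymbol S$. Define

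$$\boldsymbol M=\sum_ix_i\boldsymbol b_i\boldsymbol b_i^\top,\qquad y_e=\sum_{i:\,e\in\mathcal A_i}x_i,\qquad \psi(\boldsymbol x)=\sum_e\mu_e\frac{y_e}{1+y_e}.$$

If $\boldsymbol B$ has rows $\boldsymbol b_i^\top$, then $(\boldsymbol I+\boldsymbol M)\boldsymbol B^\top=\boldsymbol B^\top(\boldsymbol I+\operatorname{diag}(\boldsymbol x)\boldsymbol S)$. Hence $\sigma_i(\boldsymbol x)=\boldsymbol b_i^\top(\boldsymbol I+\boldsymbol M)^{-1}\boldsymbol b_i>0$.

The concave function $\psi$ is a fractional coverage. The algorithm cannot evaluate it, but the next lemma ties it to the scores.

**Lemma 3.1. Properties of the Scores.** *For every $\boldsymbol x\ge0$ and every example $i$:*

> *(P1) $\sum_jx_j\sigma_j(\boldsymbol x)\le\psi(\boldsymbol x)$.*
>
> *(P2) If $\mathcal U\subseteq\mathcal A_i$, then $\mu(\mathcal U)^2\le\sigma_i(\boldsymbol x)\big(\mu(\mathcal U)+\sum_jx_j\,\mu(\mathcal A_j\cap\mathcal U)^2\big)$.*
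>
> *(P3) If $\boldsymbol x=\mathrm{Design}(\beta)$, then $\sum_jx_j=\beta$ and $\sigma_i(\boldsymbol x)\le2\psi(\boldsymbol x)/\beta$.*

*Proof.* For (P1), the left side equals $\operatorname{tr}(\boldsymbol I-(\boldsymbol I+\boldsymbol M)^{-1})$. Positive definiteness gives $((\boldsymbol I+\boldsymbol M)^{-1})_{e,e}\ge1/(1+\mu_ey_e)$. So the trace is at most $\sum_e\mu_ey_e/(1+\mu_ey_e)$. This is at most $\psi(\boldsymbol x)$ because $\mu_e\ge1$.

For (P2), let $z_e=\sqrt{\mu_e}\,[e\in\mathcal U]$. The claim is the Cauchy–Schwarz inequality $(\boldsymbol b_i^\top\boldsymbol z)^2\le\sigma_i\cdot\boldsymbol z^\top(\boldsymbol I+\boldsymbol M)\boldsymbol z$.

For (P3), each iterate sums to $\beta$. Write $d_\ell=\sum_jx_j^\ell\sigma_j(\boldsymbol x^\ell)$. The updates telescope:

$$\prod_{\ell=1}^L\frac{\beta\,\sigma_i(\boldsymbol x^\ell)}{d_\ell}=\frac{x_i^{L+1}}{x_i^1}\le n\le2^L.$$

The function $1/\sigma_i=\min\{\boldsymbol z^\top(\boldsymbol I+\boldsymbol M)\boldsymbol z:\boldsymbol b_i^\top\boldsymbol z=1\}$ is concave in $\boldsymbol x$, so $\log\sigma_i$ is convex. Using this, the AM–GM inequality, (P1) and the concavity of $\psi$, we get

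$$\sigma_i(\boldsymbol x)\le\prod_\ell\sigma_i(\boldsymbol x^\ell)^{1/L}\le\frac2\beta\prod_\ell d_\ell^{1/L}\le\frac2{\beta L}\sum_\ell\psi(\boldsymbol x^\ell)\le\frac2\beta\psi(\boldsymbol x).\qquad\square$$

By (P2) and (P3), no example can hold many subtopics that the design barely touches. This gives the main guarantee.

**Theorem 3.2. Optimality of CoDeR.** *Given the exact matrix $\boldsymbol S$ of an instance with weights at least one, CoDeR runs in time $O(n^3\log^2n)$. For every $k\le n$, its ranking satisfies*

$$\mathbb E\,f(\mathcal T_k)\ \ge\ \tfrac1{16}\,\Phi(k,N_k).$$

*In particular, $\mathbb E f(\mathcal T_k)\ge N_k^{2/3}/16$ and $\mathbb E f(\mathcal T_k)\ge N_k/(16\sqrt{\max_ir_i})$.*

*Proof.* There are $O(\log n)$ designs, and each takes $O(\log n)$ matrix inversions.

Fix a round $K$ with design $\boldsymbol x$. Write $\psi=\psi(\boldsymbol x)$ and $\tau=2\psi/K$. The samples cover subtopic $e$ with probability

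$$1-(1-y_e/K)^K\ge1-\exp(-y_e)\ge \frac{y_e}{1+y_e}.$$

So their expected coverage is at least $\psi$.

Let $\mathcal W$ be the set of subtopics covered by an optimal set of $K$ examples, and let $\mathcal W_0=\{e\in\mathcal W:y_e\le1\}$. Partition $\mathcal W_0$ into $K$ possibly empty pieces, each contained in one set $\mathcal A_i$. For a piece $\mathcal U$,

$$\sum_jx_j\,\mu(\mathcal A_j\cap\mathcal U)^2\le\mu(\mathcal U)\sum_{e\in\mathcal U}\mu_ey_e.$$

Then (P2) and (P3) give $\mu(\mathcal U)\le\tau(1+\sum_{e\in\mathcal U}\mu_ey_e)$. Summing over the pieces,

$$\mu(\mathcal W_0)\le2\psi+\tau\sum_{e\in\mathcal W_0}\mu_ey_e.$$

On $\mathcal W_0$ we have $y_e\le2y_e/(1+y_e)$, and on $\mathcal W\setminus\mathcal W_0$ we have $1\le2y_e/(1+y_e)$. Therefore

$$N_K\le2\psi+2\psi\max\{1,\tau\}\le\max\{4\psi,\ 8\psi^2/K\}.\tag{6}$$

Now let $k\ge2$, and take the power of two $K$ with $2K\le k<4K$. After round $K$ the list has at most $2K$ entries, so $\mathcal T_k$ contains all the samples of that round. By (2), $N_K\ge N_k/4$. By (6),

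$$\mathbb E f(\mathcal T_k)\ge\min\big\{N_k/16,\ \sqrt{kN_k/128}\big\}\ge\tfrac1{16}\min\{N_k,\sqrt{kN_k}\}.$$

For every $k$, the first example alone covers $N_1\ge N_k/k$. This supplies the other term of $\Phi$ and settles $k=1$. $\square$

The exponent $2/3$ does not require randomness. We use the following result of Cohen, Nelson and Woodruff [8], which builds on [9].

> **Row selection.** If $\|\boldsymbol Y\|\le1$ and $\|\boldsymbol Y\|_F^2\le K$, with $K\ge1$, then a deterministic polynomial-time algorithm finds a diagonal matrix $\boldsymbol\Pi$ with $O(K)$ nonzero entries such that $\|(\boldsymbol{\Pi Y})^\top\boldsymbol{\Pi Y}-\boldsymbol Y^\top\boldsymbol Y\|\le1/2$.

**Theorem 3.3. A Deterministic Ranking.** *Under the assumptions of Theorem 3.2, a deterministic polynomial-time order-$2$ algorithm finds a ranking with $f(\mathcal T_k)\ge c\,N_k^{2/3}$ for all $k\le n$, where $c>0$ is an absolute constant.*

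*Proof.* For each $K\le n$, we find a batch of at most $C_0K$ examples whose coverage $A$ satisfies $N_K\le10A^{3/2}$. Here $C_0$ is an absolute constant.

*The batch.* Let $s=\max_ir_i$, $\beta=\sqrt K$, $\eta=2s/\beta$ and $\boldsymbol x=\mathrm{Design}(\beta)$. Append one coordinate to each hidden vector, $\tilde{\boldsymbol b}_i=(\boldsymbol b_i,\,r_i/\sqrt s)$, and put $\tilde{\boldsymbol M}=\sum_ix_i\tilde{\boldsymbol b}_i\tilde{\boldsymbol b}_i^\top$. Then $\operatorname{tr}\tilde{\boldsymbol M}\le2s\beta$.

Let $\boldsymbol Y$ have rows $\sqrt{x_i}\,\tilde{\boldsymbol b}_i^\top(\tilde{\boldsymbol M}+\eta\boldsymbol I)^{-1/2}$. It satisfies $\|\boldsymbol Y\|\le1$ and $\|\boldsymbol Y\|_F^2\le2s\beta/\eta=K$. The row selection guarantee is invariant under isometries of the rows. So the algorithm can compute $\boldsymbol\Pi$ from any vectors with the known Gram matrix $\boldsymbol S+\boldsymbol r\boldsymbol r^\top/s$. The batch consists of:

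- an example of maximum relevance;
- the examples selected by $\boldsymbol\Pi$;
- $\min\{K,\operatorname{rank}\boldsymbol S\}$ examples with linearly independent $\boldsymbol b_i$, found from $\boldsymbol S$.

Let $\mathcal C$ be the set of subtopics that the batch covers, so $A=\mu(\mathcal C)\ge s$. If $\operatorname{rank}\boldsymbol S\le K$, the batch spans every $\boldsymbol b_i$. It then covers every $\mathcal A_i$, and we are done. Otherwise $A\ge|\mathcal C|\ge K$.

*The uncovered weight.* Put $c_i=\mu(\mathcal A_i\setminus\mathcal C)$. Let $\boldsymbol z$ have entries $-\sqrt{\mu_e}\,[e\in\mathcal C]$ and last coordinate $\sqrt s$. Then $\tilde{\boldsymbol b}_i^\top\boldsymbol z=c_i$ and $\|\boldsymbol z\|^2=A+s\le2A$.

For $\boldsymbol z'=(\tilde{\boldsymbol M}+\eta\boldsymbol I)^{1/2}\boldsymbol z$, the vector $\boldsymbol Y\boldsymbol z'$ has entries $\sqrt{x_i}\,c_i$. These vanish on the batch, so $\boldsymbol{\Pi Y}\boldsymbol z'=0$. Row selection gives

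$$\sum_ix_ic_i^2\le\tfrac12\|\boldsymbol z'\|^2=\tfrac12\Big(\sum_ix_ic_i^2+\eta\|\boldsymbol z\|^2\Big).$$

Hence $\sum_ix_ic_i^2\le4A^2/\beta$, and by Cauchy–Schwarz $\sum_ix_ic_i\le2A$. It follows that $\psi(\boldsymbol x)\le A+\sum_ix_ic_i\le3A$. By (P3), every score is at most $6A/\beta$.

*Comparison with the optimum.* Let $\mathcal W$ be the subtopics outside $\mathcal C$ that are covered by an optimal set of $K$ examples. Partition $\mathcal W$ into $K$ pieces $\mathcal U$, each inside one $\mathcal A_i$. For each $j$ we have $\sum_{\mathcal U}\mu(\mathcal A_j\cap\mathcal U)^2\le c_j^2$. Summing (P2) over the pieces,

$$\frac{\mu(\mathcal W)^2}K\le\sum_{\mathcal U}\mu(\mathcal U)^2\le\frac{6A}\beta\Big(\mu(\mathcal W)+\frac{4A^2}\beta\Big).$$

Since $\beta^2=K\le A$, this gives $\mu(\mathcal W)^2\le6A^{3/2}\mu(\mathcal W)+24A^3$. Thus $\mu(\mathcal W)\le9A^{3/2}$, and $N_K\le A+\mu(\mathcal W)\le10A^{3/2}$.

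*The ranking.* List a most relevant example, then the batches for $K=1,2,4,\dots$, then the rest, skipping repeats. If $k\ge2C_0$, then $\mathcal T_k$ contains the batch with $2C_0K\le k<4C_0K$, and (2) finishes the proof. For smaller $k$, the first example covers at least $N_k/(2C_0)\ge N_k^{2/3}/(2C_0)$. $\square$

## 4 Comparison with Simpler Methods

The comparisons below are worst-case calculations; we report no experiments.

### 4.1 Relevance Alone

Take $k^2$ examples, each covering $s$ unit-weight subtopics. A uniformly random set of $k$ examples have private subtopics only, and the others all cover the same $s$ subtopics. Then $N_k\ge ks$, while any order-$1$ algorithm has expected coverage at most $s+k\cdot s/k=2s$. With $s=1$, we see that relevance alone guarantees no positive power of $N_k$.

### 4.2 GenDeR and the Rank Rule

GenDeR, run on $\boldsymbol r$ and $\boldsymbol S$, can also cover one subtopic when $k$ are available. Take $n_0\ge k$ copies of an example with a single unit-weight subtopic, and $k-1$ more examples with one private unit-weight subtopic each. Let $w>0$ be the trade-off parameter of [1]. After $j$ copies have been chosen, another copy scores $wn_0-1-2j$, and each other example scores $w-1$. If $n_0>1+2k/w$, GenDeR selects only copies. This is consistent with the theorem in [1], which is about a different objective.

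The rank argument behind Fisher's inequality does better. Any $k$ linearly independent examples cover at least $k$ subtopics, and a basis covers everything. Starting from a most relevant example, this rule guarantees $\max\{N_k/k,\min\{k,N_k\}\}\ge\sqrt{N_k}$. At $N_k=k^2$ that bound is $k$, whereas CoDeR guarantees $k^{3/2}/16$.

## 5 Related Work

Carbonell and Goldstein [10] introduce re-ranking by relevance and pairwise redundancy. Zhai et al. [11] evaluate rankings by subtopic coverage, and Agrawal et al. [12] optimize it with a known taxonomy. He et al. [1] formulate the generic setting that we study. Determinantal point processes [13] also promote diversity through determinants of a similarity matrix. When $f$ can be evaluated on all sets, greedy selection gives $1-1/e$ at every prefix [2], and Bienkowski et al. [14] improve this with unlimited computation.

The closest model is that of Downie, Gharesifard and Smith [3], who evaluate a submodular function only on sets of size at most $t$. For coverage, this is equivalent to order-$t$ overlaps. They show that the ratio is at most $t/k$ for general submodular functions, and they give guarantees in terms of curvature. Linial and Nisan [4] estimate a union of $k$ sets from order-$t$ overlaps within a factor $O(k/t^2)$, for $t=O(\sqrt k)$. For fixed $t$, maximizing this estimate gives coverage of order $N_k/k$, which is the first term of $\Phi$. Kahn, Linial and Samorodnitsky [15] show that overlaps of order logarithmic in the number of points determine the union, so some restriction on $t$ in (H2) is necessary.

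Our tools have several sources. Property (P3) is a regularized relative of the Kiefer–Wolfowitz theorem [16], and its proof follows the convexity and telescoping argument of [7]. The products $x_i\sigma_i$ are ridge leverage scores [17]. Sagnol [18] relates optimal design to maximum coverage when the sets are given explicitly. The sphere argument in Lemma 2.5 is Behrend's [5], in its form for convex equations [19]. Using such sets with linear hashing to isolate a diagonal goes back to Coppersmith and Winograd [20].

*Remarks.* Our guarantees need exact overlaps, and they measure coverage in units of a known lower bound on the subtopic weights. They do not apply to an arbitrary similarity matrix. The constant in (H2) depends on $t$ and $\varepsilon$, and we have not made it explicit.

## 6 Conclusion

We have determined the worst-case coverage that generic diversified ranking can guarantee from exact overlaps, with subtopic weights of at least one. From pairs it is $\Theta(\Phi(k,N))$ in expectation, and one efficient ranking attains it at all budgets. As a function of the optimum alone, the best exponent is $2/3$, with or without randomness, and no fixed order of similarity raises it. Natural next questions are the exact deterministic guarantee for each pair $(k,N)$, the effect of noisy overlaps, and how fast the order must grow to beat $2/3$.
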